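# Multi-Label Learning with Random Convex Surrogates and Sign Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simplest architecture for multi-label learning: one score for each of $l$ labels, a convex surrogate loss, and a threshold at zero. Mao, Mohri and Zhong (2024) claimed that it can be made Bayes-consistent for every multi-label loss. We first observe that, for the $F_1$, Jaccard and subset 0/1 losses, every fixed convex surrogate of this form has excess error at least $1/2-o(1)$ on some distribution.

We then show that this obstruction disappears as $l$ grows if the surrogate is drawn at random, once, before training. Our main theorem converts any convex surrogate with at most $(1/2-\gamma)l$ scores and an *arbitrary* decoder into a random convex surrogate with $l$ scores and *sign* decoding. With it we obtain, on every distribution, expected excess error $O(l^{-1/2})$ for a family of linear-fractional losses that includes $F_\beta$ and Jaccard, and $O(l^{-1})$ for the subset 0/1 loss and all tree distances. These guarantees are $\mathcal H$-consistency bounds with an additive bias. Finally, we prove that the bias can be made to vanish for all multi-label losses if and only if the number of scores per label tends to infinity.

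## 1 Introduction

A multi-label classifier assigns a set of tags to each input. It is usually trained to output one score per label, and it predicts the labels whose scores are nonnegative. For the Hamming loss, this method is Bayes-consistent with standard convex surrogates (Gao and Zhou, 2011). But classifiers are often evaluated by losses that couple the labels, such as the $F_\beta$, Jaccard and subset 0/1 losses.

The known consistent methods for these losses use more scores, together with a decoder that solves an optimization problem. For the $F_1$ loss, $l^2+1$ scores suffice (Dembczyński et al., 2011; Nowak-Vila et al., 2019; Zhang et al., 2020). In the framework of Ramaswamy and Agarwal (2016), Zhang (2026a,b) proved that exact consistency requires $\Theta(l^2)$ scores for $F_1$ and $\Theta(2^l)$ for Jaccard. Zhang (2026b) also attained Jaccard excess error $\alpha$, simultaneously for all distributions, with $O(l/\alpha^2)$ scores and a decoder that maximizes over all $2^l$ label sets.

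Results on thresholding have been negative. They cover thresholded marginals (Waegeman et al., 2014), common segmentation losses (Dai and Li, 2023) and the Lovász hinge (Finocchiaro et al., 2025).

Mao et al. (2024) set a more ambitious goal. They keep $l$ scores and sign decoding, and they put all knowledge of the target loss into the surrogate. Their targets include linear-fractional functions of the confusion matrix and tree distances. Their general consistency theorem is incorrect, and Section 3 shows that no other convex surrogate can replace theirs. However, the distribution that defeats a surrogate depends on that surrogate. Can their goal be reached by drawing the surrogate at random?

**Our Contributions.** We show that it can, up to an error that decreases with the number of labels. The table gives the worst-case excess error that remains after surrogate minimization with sign decoding.

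| Target loss | Every fixed convex surrogate | A random convex surrogate with $l$ scores |
|---|---|---|
| $F_1$, Jaccard | at least $1/2-2/\sqrt l$ | $O(1/\sqrt l)$ |
| Subset 0/1 | at least $1/2$ | $O(1/l)$ |
| Tree distance | at least $1/2$ for a star | $O(1/l)$ for every tree |

In Section 4, we prove the general result behind these bounds: a decoder can be absorbed into a random convex surrogate at the cost of about a factor of two in the number of scores. In Section 5, we apply it to the losses in the table. We also show that $d$ scores give error $O(\sqrt{l/d})$ for every loss. In Section 6, we prove that no bounded number of scores per label works for every loss, even with randomization and arbitrary decoders. Section 7 describes the gradient computation.

## 2 Preliminaries

**Multi-label learning.** We identify $\mathcal Y=\{+1,-1\}^l$ with the subsets of $[l]$. A multi-label loss is a function $L:\mathcal Y\times\mathcal Y\to[0,1]$, where $L(z,y)$ is the cost of predicting $z$ when the truth is $y$. For any loss $f$ and any distribution $p$ on $\mathcal Y$, the conditional error and conditional regret are
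$$f(u,p)=\mathbb E_{y\sim p}f(u,y),\qquad \Delta_f(u,p)=f(u,p)-\inf_{u'}f(u',p).$$
Norms are Euclidean unless indicated. The letters $C$ and $c$ denote positive absolute constants.

**Random surrogates and consistency.** A *convex surrogate with $d$ scores* is a function $\psi:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument. A *decoder* is a map $D:\mathbb R^d\to\mathcal Y$. For $d\ge l$, the *sign decoder* is $\operatorname{sign}(u)=\{i\in[l]:u_i\ge0\}$.

A *random* surrogate $\psi_\omega$ depends on a seed $\omega$ that is drawn once, independently of the data. The same seed is used for every training example. All maps are assumed jointly measurable.

**Definition 1.** For a random surrogate $\psi_\omega$ with decoder $D_\omega$, let
$$\mathsf b_\omega(p)=\lim_{t\downarrow0}\ \sup\{\Delta_L(D_\omega(u),p):\Delta_{\psi_\omega}(u,p)\le t\}.$$
Its *bias* is $\sup_p\mathbb E_\omega\,\mathsf b_\omega(p)$.

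For a fixed surrogate, zero bias is the usual calibration condition, which is necessary for Bayes-consistency.

Quantitative guarantees need a scale, since multiplying a surrogate by a constant changes them. We call $\psi$ *normalized* if every $\psi(\cdot,y)$ is 1-Lipschitz on the unit ball and every $\psi(\cdot,p)$ has a global minimizer in that ball.

**Definition 2.** A normalized random convex surrogate admits an *$(\alpha,\Lambda)$-bound* if, for every $p$,
$$\mathbb E_\omega\sup_{u\in\mathbb R^d}\big[\Delta_L(\operatorname{sign}(u),p)-\Lambda\,\Delta_{\psi_\omega}(u,p)\big]\le\alpha .$$

Such a surrogate has bias at most $\alpha$ under sign decoding. It also satisfies an $\mathcal H$-consistency bound (Awasthi et al., 2022) with an additive term.

To state it, let $\mathcal H=\mathcal F^d$, where $\mathcal F$ is complete: $\{f(x):f\in\mathcal F\}=\mathbb R$ for all inputs $x$. Write $\mathcal R$ for the generalization error and $\mathcal R^*(\mathcal H)$ for its infimum over $\mathcal H$. The minimizability gap $\mathcal M(\mathcal H)$ is $\mathcal R^*(\mathcal H)$ minus the expected best conditional error. Integrating Definition 2 over $x$ shows that, for every data distribution, there is a random variable $B_\omega\ge0$ with $\mathbb E B_\omega\le\alpha$ such that, for all $h\in\mathcal H$,
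$$\mathcal R_L(h)-\mathcal R_L^*(\mathcal H)+\mathcal M_L(\mathcal H)\le B_\omega+\Lambda\big(\mathcal R_{\psi_\omega}(h)-\mathcal R^*_{\psi_\omega}(\mathcal H)+\mathcal M_{\psi_\omega}(\mathcal H)\big).\tag{1}$$
In particular, $h$ may be trained using the seed. When $\mathcal H$ consists of all measurable functions, the gaps vanish and (1) is an excess error bound.

## 3 Fixed convex surrogates

The multi-label logistic loss of Mao et al. (2024, Section 5) is
$$-\sum_{z\in\mathcal Y}(1-L(z,y))\log s_u(z),\qquad s_u(z)\propto e^{\langle z,u\rangle}.$$
Their proof changes two entries of $s_u$, keeps the others fixed, and assumes that the result is again of the form $s_{u'}$. This fails in general because $s_u$ is a product distribution. The next result shows that changing the surrogate does not help.

**Proposition 3.** *Let $d\ge l\ge3$. Under sign decoding, every fixed convex surrogate with $d$ scores has bias at least $1/2-2/\sqrt l$ for the $F_1$ and Jaccard losses. It has bias at least $1/2$ for the subset 0/1 loss, and for the distance of the star on $\mathcal Y$ with center $\emptyset$ and edge lengths $1/2$.*

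The proof is in Appendix B. As mass moves from one label set to a distant one, the surrogate minimizer travels between their orthants. On the way it predicts sets that are far from both. Nueve et al. (2024) study a related phenomenon for low-dimensional surrogates for the mode.

This argument produces a bad distribution, but it does not show that there are many. If the minimizer crosses the bad orthants quickly and at a random location, each distribution may be safe with high probability.

## 4 Absorbing the decoder into the surrogate

Let $\phi$ be a convex surrogate with $m$ scores, and let $D$ be any decoder for it. Draw a Gaussian matrix $A\in\mathbb R^{m\times d}$, and let $P$ be the orthogonal projection onto $\ker A$. Up to scaling, our surrogate is
$$F(u,y)=M\Big(\phi(Au,y)+\frac t2\|Au\|^2\Big)+\big\|Pu-W(Au)\big\|.\tag{2}$$

The first term makes $v=Au$ a near-minimizer of $\phi$, and it leaves $Pu$ free. If $m$ is below $d/2$ by a constant fraction, $\ker A$ meets almost every orthant (Wendel, 1962; Cover, 1965). We can therefore choose $W(v)\in\ker A$ deep inside the orthant of $D(v)$. The second term, which does not depend on $y$, pulls $u$ into that orthant.

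The map $W$ is smooth, and it is constant on most of each cell of a randomly shifted grid. For large $M$, the quadratic term makes the whole expression convex.

**Theorem 4.** *Let $d\ge l$, $\gamma\in(0,1/2)$, $1\le m\le(1/2-\gamma)d$ and $t,\epsilon\in(0,1)$. Let $\phi$ be a normalized convex surrogate with $m$ scores that is 1-Lipschitz on $\mathbb R^m$, and let $D$ be any decoder. There are a normalized random convex surrogate $\psi_\omega$ with $d$ scores and a number $\Lambda\le(d/(\gamma t\epsilon))^C$ with the following property. For every $p$, with probability at least $1-\epsilon-2e^{-\gamma^2d/150}$, there is $g\in\mathbb R^m$ such that $\Delta_\phi(g,p)\le t$ and, for all $u$,*
$$\Delta_{\psi_\omega}(u,p)\le1/\Lambda\quad\Longrightarrow\quad\operatorname{sign}(u)=D(g).$$

The overhead $\Lambda$ is polynomial and does not depend on the decoder. If only the bias matters, the assumptions on $\phi$ can be removed.

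**Corollary 5.** *Suppose that a fixed convex surrogate with $1\le m\le(1/2-\gamma)l$ scores has bias $\alpha$ with some decoder. Then a random convex surrogate with $l$ scores has bias at most $\alpha+3e^{-\gamma^2l/150}$ with sign decoding.*

The proofs are in Appendix C. They use a quantitative form of the Wendel–Cover threshold, which follows from an inequality of Gordon (1985). They also use the familiar fact that a Lipschitz convex function of a smooth map is weakly convex (see Drusvyatskiy and Paquette, 2019).

## 5 Guarantees for general multi-label losses

Write $\mathsf{TP}=|z\cap y|$, $\mathsf{FP}=|z\setminus y|$, $\mathsf{FN}=|y\setminus z|$ and $\mathsf{TN}=l-|z\cup y|$. We consider the following losses.

**Linear-fractional losses.** With the convention $0/0=0$, let
$$L(z,y)=\frac{a_0+a_{11}\mathsf{TP}+a_{10}\mathsf{FP}+a_{01}\mathsf{FN}+a_{00}\mathsf{TN}}{b_0+b_{11}\mathsf{TP}+b_{10}\mathsf{FP}+b_{01}\mathsf{FN}+b_{00}\mathsf{TN}}.\tag{3}$$
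We call $L$ *$\kappa$-regular* if $0\le a_\bullet\le b_\bullet$ for all five indices, $b_{11},b_{10},b_{01}\in[1,\kappa]$, and $b_{00}\le\kappa$. The normalized Hamming loss and the Jaccard loss are 1-regular. The $F_\beta$ loss is $(1+\max\{\beta^2,\beta^{-2}\})$-regular.

**Subset 0/1 loss.** $L(z,y)=1_{z\ne y}$.

**Tree distance.** $L$ is the path metric of a weighted tree on $\mathcal Y$ of diameter at most one.

**Theorem 6.** *Let $l\ge4$. There are normalized random convex surrogates with the following guarantees.*

*(a) For every $\kappa$-regular loss, $l$ scores give a $(C\kappa^2/\sqrt l,\ 2^{Cl})$-bound. For each $r\in[l]$, they also give a $(C\kappa^2/\sqrt r,\ l^{Cr})$-bound.*

*(b) For the subset 0/1 loss and every tree distance, $l$ scores give a $(C/l,\ 2^{Cl})$-bound.*

*(c) For every multi-label loss and every $d\ge l$, $d$ scores give a $(C\sqrt{l/d},\ (d2^l)^C)$-bound.*

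No assumption is made on the dependence between labels. The second statement in (a) shows that, for any fixed tolerance and all large $l$, the constant in (1) can be polynomial in $l$.

For the Jaccard loss, the guarantee of Zhang (2026b) stays bounded away from zero with $O(l)$ scores. Ours tends to zero with exactly $l$ scores and needs no search at prediction time. It holds for each distribution in expectation over the seed. By Proposition 3, no single seed can serve all distributions under sign decoding.

The proof is in Appendix D. We apply Theorem 4 to a sum of pinball losses (Koenker and Bassett, 1978) at random levels. A quantile at a uniformly random level is a sample from the conditional distribution, so $m$ scores can hold $m$ samples. The decoder minimizes the average loss on these samples, as in sampling-based inference (Dembczyński et al., 2011). Theorem 4 then moves that computation into the surrogate.

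## 6 A lower bound for arbitrary losses

Theorem 6(c) gives vanishing bias only when $d/l\to\infty$. This condition is necessary.

**Theorem 7.** *For every $k\ge1$ and all sufficiently large $l$, there is a multi-label loss for which every random convex surrogate with at most $kl$ scores, with any decoders, has bias at least $c/(k\log(2k))^2$.*

Theorems 6(c) and 7 together give a sharp criterion.

**Corollary 8.** *Let $d=d(l)\ge l$. Let $\alpha^*(l)$ be the supremum, over multi-label losses, of the infimal bias of random convex surrogates with $d$ scores. Then $\alpha^*(l)\to0$ if and only if $d/l\to\infty$. This holds both for sign decoding and for arbitrary decoders.*

The proof of Theorem 7 is in Appendix E. Existing dimension bounds examine the level set of the surrogate through one distribution (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Against a random surrogate we need an average-case version. We obtain one by integration by parts, in the spirit of the degrees-of-freedom identity of Stein (1981).

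## 7 Gradient computation

Let $v=Au$. Let $a$ be the unit vector in the direction of $Pu-W(v)$, or zero if that vector vanishes. If $\zeta$ is a subgradient of $\phi(\cdot,y)$ at $v$, then a subgradient of (2) is
$$MA^\top(\zeta+tv)+Pa-A^\top W'(v)^\top a .$$
By the construction in Appendix C, evaluating $W(v)$ and its Jacobian $W'(v)$ takes one call to $D$ and one convex quadratic program in $d$ variables. These are needed only during training.

For the subset 0/1 loss, $D$ takes a plurality vote. For the $F_\beta$ loss, the average loss is affine in $z$ once $|z|$ is fixed, so $D$ reduces to sorting (Dembczyński et al., 2011). This covers both parts of Theorem 6(a). For the Jaccard loss, exact minimization is NP-hard (Chierichetti et al., 2010). An approximate minimizer may be used instead, and its additive error is then added to $\alpha$.

## 8 Conclusion

With sign decoding, fixed convex surrogates have bias close to $1/2$ or worse for the $F_1$, Jaccard and subset 0/1 losses. Random convex surrogates with one score per label have vanishing bias for these losses, for all $\kappa$-regular losses with fixed $\kappa$, and for all tree distances. Covering every loss requires an unbounded number of scores per label, and any unbounded number suffices.

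These results concern what the architecture can achieve in principle. The constants are large, and the optimal scores vary rapidly with the conditional distribution, so minimizability gaps may be large for small hypothesis sets. We do not claim that the rates in Theorem 6 are optimal.

## Appendix A. Auxiliary results

**Lemma 9.** *Fix a surrogate $\psi$ and a decoder $D$. Suppose that $p_n\to p$ and that $\limsup_n\psi(u_n,p_n)\le\psi(u,p)$ for every $u$. Then $\limsup_n\Delta_L(D(u_n),p_n)\le\mathsf b(p)$.*

*Proof.* We have $p\le(1+o(1))p_n$ coordinatewise and $\psi\ge0$. Hence $\Delta_\psi(u_n,p)\to0$. The claim follows from the definition of $\mathsf b(p)$ and the continuity of the finitely many functions $\Delta_L(z,\cdot)$. ∎

For the next lemma, let $1\le m\le(1/2-\gamma)d$, and let $A\in\mathbb R^{m\times d}$ have independent $N(0,1/d)$ entries. Call $A$ *well conditioned* if its $m$ singular values lie in $[\gamma/4,3]$. Put $B=117\sqrt d/\gamma^2$. For $z\in\{\pm1\}^d$, define
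$$\mathcal N_z=\{n\in\ker A:\ z_in_i\ge9/\gamma\text{ for all }i,\ \|n\|\le B\}.$$

**Lemma 10.** *For each fixed $z$, with probability at least $1-2e^{-\gamma^2d/150}$, the matrix $A$ is well conditioned and $\mathcal N_z\ne\emptyset$.*

*Proof.* By symmetry, take $z=\mathbf 1$. We may assume $\gamma^2d\ge100$, since otherwise the bound is negative. Let $T$ be the set of nonnegative unit vectors in $\mathbb R^d$, and put
$$\mu=\min_{\|x\|=1}\max_{s\in T}\langle x,As\rangle .$$
For standard Gaussian vectors $g\in\mathbb R^d$ and $g'\in\mathbb R^m$, Gordon's inequality gives
$$\sqrt d\ \mathbb E\mu\ge\mathbb E\max_{s\in T}\langle g,s\rangle-\mathbb E\|g'\|.$$
The maximum equals $\|g_+\|$ if some $g_i$ is positive, and it is at least $-|g_1|$ otherwise. We have $\mathbb E\|g_+\|^2=d/2$, and $\operatorname{Var}\|g_+\|\le1$ by the Gaussian Poincaré inequality. The expected maximum is thus at least $\sqrt{d/2}-2$, and
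$$\mathbb E\mu\ge\sqrt{1/2}-\sqrt{1/2-\gamma}-2/\sqrt d\ \ge\ \gamma/\sqrt2-\gamma/5\ \ge\ \gamma/2 .$$
Both $\mu$ and $\|A\|_{\rm op}$ are 1-Lipschitz in the entries of $A$, and $\mathbb E\|A\|_{\rm op}\le1+\sqrt{m/d}\le2$. By Gaussian concentration, $\mu\ge\gamma/4$ and $\|A\|_{\rm op}\le3$, except with probability at most $e^{-\gamma^2d/32}+e^{-d/2}$.

On this event, $\|A^\top x\|\ge\mu$ for unit $x$, so $A$ is well conditioned. The compact convex set $\{As:s\ge0,\|s\|\le1\}$ has support function at least $\gamma/4$ on unit vectors, so it contains the centered ball of that radius. Hence $As=-A\mathbf 1$ for some $s\ge0$ with $\|s\|\le12\sqrt d/\gamma$. Then $(9/\gamma)(\mathbf 1+s)\in\mathcal N_z$. ∎

## Appendix B. Proof of Proposition 3

Let $p_\theta$ put mass $1-\theta$ on $\{1\}$ and mass $\theta$ on $[l]$. Put $k=\lceil\sqrt l\rceil$, so that $1<k<l$. For $\lambda>0$, the unique minimizer $u_\lambda(\theta)$ of $\psi(u,p_\theta)+\lambda\|u\|^2$ is continuous in $\theta$.

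Let $E_-$ be the set of $\theta$ for which at most $k$ of the first $l$ coordinates of $u_\lambda(\theta)$ are positive. Let $E_+$ be the set for which at least $k$ are nonnegative. These sets are closed and cover $[0,1]$. There are three cases.

- If $0\notin E_-$, take $\theta_\lambda=0$. The prediction has more than $k$ labels.
- Otherwise, if $1\notin E_+$, take $\theta_\lambda=1$. The prediction has fewer than $k$ labels.
- Otherwise, connectedness gives $\theta_\lambda\in E_-\cap E_+$. An arbitrarily small change to the zero coordinates of $u_\lambda(\theta_\lambda)$ gives a prediction with exactly $k$ labels.

In each case, we obtain a point that minimizes the regularized objective at $\theta_\lambda$ to within $\lambda$. Choose a sequence $\lambda\to0$ along which the case and the prediction $z$ are constant and $\theta_\lambda\to\theta$. Lemma 9 gives $\mathsf b(p_\theta)\ge\Delta_L(z,p_\theta)$. Moreover, $|z|\ge k$ if $\theta<1$, and $|z|\le k$ if $\theta>0$.

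Predicting the likelier of $\{1\}$ and $[l]$ has error at most $1/2$ for all four losses. Against any set in the support of $p_\theta$, the $F_1$ measure of $z$ is at most
$$\max\Big\{\frac2{k+1},\frac{2k}{k+l}\Big\}\le\frac2{\sqrt l},$$
and its Jaccard index is no larger. This proves the first claim.

Since $z$ is outside the support, its subset 0/1 error is one. Its error for the star is also one, unless $z=\emptyset$. In that case $\theta=1$ and the regret is $1/2$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

**Construction.** Pad the values of $D$ with $+1$'s so that they lie in $\{\pm1\}^d$. With $B$ as in Lemma 10, set
$$\delta=\frac t{\sqrt m},\qquad\eta=\frac{\epsilon\delta}{4m},\qquad M=\frac{6mB}{t\eta^2}.$$
The seed consists of the matrix $A$ of Lemma 10 and an independent uniform shift $\xi\in[0,\delta)^m$. If $A$ is not well conditioned, put $\psi_\omega=0$. Otherwise, let $n_z$ be the shortest vector of $\mathcal N_z$, or zero if that set is empty.

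Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals one for $|s|\le\delta/2-\eta$, vanishes for $|s|\ge\delta/2$, and satisfies $|\chi'|^2,|\chi''|\le6/\eta^2$. Rescaled copies of $6s^5-15s^4+10s^3$ provide the two transitions. Define
$$W(v)=\sum_{g\in\xi+\delta\mathbb Z^m}n_{D(g)}\prod_{j=1}^m\chi(v_j-g_j),$$
and define $F$ by (2). The supports of the summands have disjoint interiors. Thus $W$ is $C^2$, takes values in $\ker A$, has norm at most $B$, and is $(B\sqrt{6m}/\eta)$-Lipschitz.

**Convexity.** For $\|a\|\le1$, each entry of the Hessian of $\langle a,W\rangle$ has absolute value at most $6B/\eta^2$. Its operator norm is therefore at most $6mB/\eta^2=Mt$. Hence
$$q_a(v)=\frac{Mt}2\|v\|^2-\langle a,W(v)\rangle$$
is convex. So is
$$F(u,y)=M\phi(Au,y)+\sup_{\|a\|\le1}\big[q_a(Au)+\langle a,Pu\rangle\big].$$

**Minimizers.** Let $v_p$ minimize $\phi(v,p)+\frac t2\|v\|^2$. Comparison with a minimizer of $\phi(\cdot,p)$ in the unit ball gives $\|v_p\|\le1$ and $\Delta_\phi(v_p,p)\le t/2$.

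Let $A^+$ be the pseudoinverse of $A$. The point $A^+v_p+W(v_p)$ minimizes the first term of $F(\cdot,p)$ and makes the second zero. It is thus a global minimizer, and its norm is at most $\rho=4/\gamma+B$. By strong convexity in $v$,
$$\Delta_F(u,p)\ge\frac{Mt}2\|Au-v_p\|^2+\|Pu-W(Au)\|.\tag{4}$$

**Signs.** Let $g$ be the grid point nearest to $v_p$, and let $z=D(g)$. Since $\|g-v_p\|\le\delta\sqrt m/2=t/2$, we have $\Delta_\phi(g,p)\le t$. The vector $v_p-g$ is uniform on a centered cube of side $\delta$. Except with probability at most $4m\eta/\delta=\epsilon$, therefore,
$$\|v_p-g\|_\infty\le\delta/2-2\eta.\tag{5}$$
The prediction $z$ is independent of $A$, so Lemma 10 applies to it.

Suppose that (5) and the event of Lemma 10 both hold, and let $\Delta_F(u,p)\le1$. Since $Mt\eta^2/2\ge1$, inequality (4) gives $\|Au-v_p\|\le\eta$. By (5), $W(Au)=n_z$. Writing $u=A^+Au+Pu$ and using (4) again, we get
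$$\|u-n_z\|\le\frac4\gamma(1+\eta)+1<\frac9\gamma .$$
Since $z_i(n_z)_i\ge9/\gamma$, we conclude that $z_iu_i>0$ for every $i$.

**Normalization.** On the ball of radius $\rho$, each $F(\cdot,y)$ has Lipschitz constant at most
$$\Lambda_0=3M(1+3\rho)+1+3B\sqrt{6m}/\eta.$$
Put $\Lambda=\rho\Lambda_0$ and $\psi_\omega(u,y)=F(\rho u,y)/\Lambda$. This surrogate is normalized and has the required property, and $\Lambda\le(d/(\gamma t\epsilon))^C$. ∎

### C.2 Proof of Corollary 5

Let $(\phi,D)$ be the given pair, and let $\lambda>0$. Let $\tilde\phi(\cdot,y)$ be the infimal convolution of $\phi(\cdot,y)$ with a large multiple of the norm. It is convex and Lipschitz, and $0\le\tilde\phi\le\phi$. Take the multiple so large that $\tilde\phi=\phi$ on the ball of radius $1+\max_y\phi(0,y)/\lambda$.

Put $\phi^\lambda=\tilde\phi+\lambda\|\cdot\|$. If $\Delta_{\phi^\lambda}(v,p)\le\lambda$, comparison with the origin shows that $v$ lies in this ball. It follows that
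$$\phi(v,p)\le\phi(v',p)+\lambda\|v'\|+\lambda\qquad\text{for all }v'.$$
Let $\alpha_\lambda$ be the supremum of $\Delta_L(D(v),p)$ over such pairs $(v,p)$. Lemma 9 and compactness of the simplex give $\limsup_{\lambda\to0}\alpha_\lambda\le\alpha$.

After its argument and values are rescaled, $\phi^\lambda$ satisfies the assumptions of Theorem 4. With $d=l$ and $t$ small enough, that theorem gives bias at most $\alpha_\lambda+\epsilon+2e^{-\gamma^2l/150}$. It remains to take $\lambda$ and $\epsilon$ small. ∎

## Appendix D. Proof of Theorem 6

### D.1 Random quantiles

Let $m=\lfloor d/4\rfloor$. Consider possibly random codes $c_1,\dots,c_m:\mathcal Y\to[N]$. Let $\tau\in(0,1)^m$ be a random vector, independent of the codes, whose coordinates have densities at most $m$. For a distribution $p$, put
$$F_j(s)=p\{y:c_j(y)\le s\},\qquad Q_j=\min\{q\in[N]:F_j(q)\ge\tau_j\}.$$

**Lemma 11.** *For every rule $\mathsf D:[N]^m\to\mathcal Y$, some normalized random convex surrogate with $d$ scores admits an $(\alpha,(dN)^C)$-bound, where*
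$$\alpha=\sup_p\mathbb E\,\Delta_L(\mathsf D(Q),p)+C/d .$$

*Proof.* Include the codes and $\tau$ in the seed. With $\ell_\tau(s)=\max\{\tau s,(\tau-1)s\}$, define
$$\phi(v,y)=\frac1{Nm}\sum_{j=1}^m\ell_{\tau_j}\big(c_j(y)-N\sqrt m\,v_j\big).$$
This surrogate is convex and 1-Lipschitz. The function $s\mapsto\mathbb E_p\ell_{\tau_j}(c_j(y)-s)$ has right derivative $F_j(s)-\tau_j$. Hence $Q/(N\sqrt m)$ minimizes $\phi(\cdot,p)$, and it lies in the unit ball.

Put $\zeta=1/(d^3N)$. Each $F_j$ takes at most $2N$ values. Except with probability at most $4m^2N\zeta\le1/d$, we thus have $|F_j(s)-\tau_j|\ge\zeta$ for all $j$ and $s$. In that case,
$$\Delta_\phi(v,p)\ge\frac\zeta{Nm}\sum_j\big|N\sqrt m\,v_j-Q_j\big|.$$
Let $D$ round $N\sqrt m\,v$ to $[N]^m$ and then apply $\mathsf D$. Then $\Delta_\phi(v,p)\le t:=\zeta/(3Nm)$ implies $D(v)=\mathsf D(Q)$.

Apply Theorem 4 conditionally on the codes and $\tau$, with $\gamma=1/4$ and $\epsilon=1/d$. The supremum in Definition 2 is always at most one. It is at most $\Delta_L(\mathsf D(Q),p)$, except with probability at most $2/d+2e^{-d/2400}\le C/d$. ∎

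We use two standard facts below. First, suppose that each of $X_1,\dots,X_n$ is an average of $m$ independent centered variables with ranges of length at most one. Hoeffding's lemma gives
$$\mathbb E\max_iX_i\le\sqrt{\ln n/(2m)}.\tag{6}$$
Second, suppose that $\mathbb E\hat p=p$ and that $\hat z$ minimizes $L(\cdot,\hat p)$ up to an error $e$. Then
$$\mathbb E\Delta_L(\hat z,p)\le\mathbb E\max_z\big[L(z,p)-L(z,\hat p)\big]+\mathbb Ee.\tag{7}$$

### D.2 Parts (b) and (c)

Let all the codes equal one bijection $\mathcal Y\to[2^l]$. Let $Y_j$ be the label set with code $Q_j$, and let $\hat p$ be the empirical distribution of $Y_1,\dots,Y_m$. Let $\mathsf D$ minimize $L(\cdot,\hat p)$.

For (c), take independent uniform levels. The $Y_j$ are then independent with law $p$. By (6) and (7), the expected regret is at most $\sqrt{l\ln2/(2m)}$, and Lemma 11 applies.

For (b), take $d=l$ and $\tau_j=(j-\theta)/m$, with $\theta$ uniform on $(0,1)$. If $I\subset\mathcal Y$ has consecutive codes, then $Y_j\in I$ exactly when $\tau_j$ lies in a certain half-open interval of length $p(I)$. Thus $|\hat p(I)-p(I)|\le1/m$. Applied to singletons, this gives regret at most $2/m$ for the subset 0/1 loss.

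For a tree distance, root the tree and number its vertices in depth-first order. The subtree $T_e$ below each edge $e$ then has consecutive codes. If $w_e$ is the length of $e$, we have
$$L(z,y)-L(z',y)=\sum_{e\in\operatorname{path}(z,z')}\pm\, w_e\,(2\cdot1_{y\in T_e}-1),$$
with signs that do not depend on $y$. The expectations of this difference under $p$ and $\hat p$ differ by at most $2/m$. The regret is again at most $2/m$, and Lemma 11 applies. ∎

### D.3 Part (a)

**Lemma 12.** *If $L$ is $\kappa$-regular and $\hat p$ is the empirical distribution of $m$ independent draws $Y_j$ from $p$, then*
$$\mathbb E\max_z\,[L(z,p)-L(z,\hat p)]\le C\kappa^2/\sqrt m.$$

*Proof.* Including the single prediction $\emptyset$ raises the expected maximum by at most $1/\sqrt m$, so we consider only $z\neq\emptyset$. Put
$$q=b_0+b_{00}l,\qquad S=q+|y|+|z|,\qquad f(z,y)=\frac{(|y|,\,|z|,\,|y\cap z|)}S .$$
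Write $\mathrm{Num}$ and $\mathrm{Den}$ for the numerator and denominator of (3). Then
$$\mathrm{Num}=(a_0+a_{00}l)+(a_{01}-a_{00})|y|+(a_{10}-a_{00})|z|+(a_{11}-a_{10}-a_{01}+a_{00})\mathsf{TP},\tag{8}$$
and likewise for $\mathrm{Den}$. In both, the constant term is $q$ times a number in $[0,1]$. Since $q/S=1-f_1-f_2$, the ratios $\mathrm{Num}/S$ and $\mathrm{Den}/S$ are affine in $f$, with linear coefficients at most $2\kappa$ in absolute value. Moreover,
$$S\le b_0+b_{00}\mathsf{TN}+(\kappa+2)|y\cup z|\le3\kappa\,\mathrm{Den}.$$
Because $0\le L\le1$, it follows that
$$|L(z,y)-L(z',y)|\le12\kappa^2\|f(z,y)-f(z',y)\|_1 .$$

We use the vector contraction inequality of Maurer (2016). It states that if $|g_j(z)-g_j(z')|\le\|G_j(z)-G_j(z')\|$ for all $j,z,z'$, then
$$\mathbb E\max_z\sum_j\sigma_jg_j(z)\le\sqrt2\ \mathbb E\max_z\sum_{j,i}\sigma_{ji}G_j(z)_i,$$
where the $\sigma$'s are independent uniform signs. By symmetrization, it therefore suffices to prove, for fixed $Y_1,\dots,Y_m$ and $i=1,2,3$, that
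$$\mathbb E\max_z\sum_j\sigma_jf_i(z,Y_j)\le2\sqrt m.$$

For $i=1,2$, the function $f_i(z,y)$ takes values in $[0,1]$ and is monotone in $|y|$, in a direction that does not depend on $z$. After the $Y_j$ are sorted by size, the sum is at most the largest absolute partial sum of the signs. Doob's inequality bounds its expectation by $2\sqrt m$.

For $i=3$, we have
$$f_3(z,y)=\int_0^\infty\big\langle e^{-s|z|}1_z,\ e^{-s(q+|y|)}1_y\big\rangle\,ds .$$
This is an inner product of two elements of $L^2(\mathbb R_+;\mathbb R^l)$, each of squared norm at most $1/2$. The Cauchy–Schwarz inequality gives the bound $\sqrt m/2$. ∎

Take $d=l$, so that $m\ge l/7$. The first claim of (a) follows from the construction for (c), with Lemma 12 in place of (6).

For the second claim, we shorten the codes. Draw independent uniform numbers $\theta_{ji}\in(0,1]$ for $j\in[m]$ and $i\in[r]$. Let $c_j(y)$ record $|y|$ and, if $y\neq\emptyset$, the $r$ elements of $y$ with ranks $\lceil\theta_{ji}|y|\rceil$. There are at most $N=(l+1)l^r$ possible records, and we fix a numbering of them.

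Take independent uniform levels. The records $Q_1,\dots,Q_m$ then have the following joint law: draw independent sets $Y_j\sim p$, and record the size of each together with $r$ independent uniform elements of it. We may analyze the rule under this representation.

Let $E_j(z)$ be the fraction of the recorded elements that lie in $z$, minus $|Y_j\cap z|/|Y_j|$. Put $E_j=0$ if $Y_j=\emptyset$. Conditionally on the $Y_j$, inequality (6) gives
$$\mathbb E\max_z\frac1m\sum_j|E_j(z)|=\mathbb E\max_{z,\ \sigma\in\{\pm1\}^m}\frac1m\sum_j\sigma_jE_j(z)\le\sqrt{\frac{(l+m)\ln2}{2mr}}\le\frac2{\sqrt r}.$$

Estimate $\mathsf{TP}$ by $|Y_j|$ times the observed fraction, clipped to the interval
$$\big[\max\{0,|Y_j|+|z|-l\},\ \min\{|Y_j|,|z|\}\big].$$
Substitute this estimate into (8) and its analogue for $\mathrm{Den}$, and call the ratio $\hat L_j(z)$. If $Y_j=\emptyset$, the estimate is exact. Otherwise, all four counts are nonnegative throughout the interval. There the ratio lies in $[0,1]$ and $\mathrm{Den}\ge|Y_j|$, so the derivative of the ratio in $\mathsf{TP}$ has absolute value at most $4\kappa/|Y_j|$. Thus
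$$|\hat L_j(z)-L(z,Y_j)|\le4\kappa|E_j(z)|.$$
For $F_\beta$, the denominator does not depend on $\mathsf{TP}$, so this also holds without clipping.

Let $\mathsf D$ minimize $\sum_j\hat L_j$. It minimizes $L(\cdot,\hat p)$ up to an error whose expectation is at most $16\kappa/\sqrt r$. By (7) and Lemma 12, its expected regret is at most $C\kappa^2/\sqrt r$. Lemma 11 completes the proof. ∎

## Appendix E. Proof of Theorem 7

### E.1 A degrees-of-freedom inequality

For $0<\tau\le1/4$, consider the density
$$\pi(x)=\pi_0\min\Big\{1,\frac{x-1}\tau,\frac{2-x}\tau\Big\}^2\ \text{ on }[1,2],\qquad\pi_0=\frac1{1-4\tau/3}\in[1,3/2].$$
Its score $s=-\pi'/\pi$ is positive on $(2-\tau,2)$, negative on $(1,1+\tau)$, and zero in between. Direct integration shows that its positive and negative parts satisfy
$$\mathbb Es_\pm=\pi_0,\qquad\mathbb Es_\pm^2=4\pi_0/\tau\le6/\tau.\tag{9}$$

**Lemma 13.** *Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be $C^\infty$ and strongly convex. Let $w_1,\dots,w_N\sim\pi$ and $a\sim N(0,\lambda^2I_d)$ be independent. Let $u$ minimize $\sum_yw_yf_y(u)-\langle a,u\rangle$, and put $v=\mathbb E[w\mid u]$. Then*
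$$\sum_y\mathbb E[s(w_y)v_y]\le2d .$$

*Proof.* Let $G_u$ be the matrix with columns $\nabla f_y(u)$, and let $H_u(w)=\sum_yw_y\nabla^2f_y(u)$. For fixed $w$, the map $u\mapsto G_uw$ is a diffeomorphism of $\mathbb R^d$ with Jacobian matrix $H_u(w)$. Since $a=G_uw$, the joint density of $(w,u)$ is proportional to
$$\prod_y\pi(w_y)\cdot\exp\Big(-\frac{\|G_uw\|^2}{2\lambda^2}\Big)\cdot\det H_u(w).$$
For fixed $u$, this function is Lipschitz on $[1,2]^N$ and vanishes on the boundary. Integrate by parts in $w$ against the field $w-v(u)$, whose divergence is $N$, and then integrate over $u$. With $s$ applied coordinatewise, this gives
$$N=\mathbb E\langle w-v,s(w)\rangle+\lambda^{-2}\,\mathbb E\langle a-G_uv,a\rangle-d+\mathbb E\operatorname{tr}\big(H_u(w)^{-1}H_u(v)\big).$$
Since $G_uv=\mathbb E[a\mid u]$, the second term lies in $[0,d]$. Since $0\le v\le2w$ coordinatewise, the trace lies in $[0,2d]$. Finally, $\mathbb E\langle w,s(w)\rangle=N$ by one-dimensional integration by parts. Rearranging proves the lemma. ∎

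### E.2 The hard loss

Let $K=2^\nu$ be the least power of two with $K\ge\max\{2^{21},16k\nu\}$. Then $K\le Ck\log(2k)$. For $l\ge2\nu$, put $J=\lfloor l/(2\nu)\rfloor$ and $N=JK$. For $d\le kl$, we have $4d\le N\le2^l$.

Name $N$ of the label sets by the pairs $(j,i)\in[J]\times[K]$. Read the first $2\nu J$ signs of a prediction $z$ as indices $z_j^+,z_j^-\in[K]$, for $j\in[J]$. Define
$$L(z,(j,i))=\tfrac12\big(1-1_{i=z_j^+}+1_{i=z_j^-}\big),$$
and put $L=0$ on all other label sets. The task is to name the most likely and the least likely outcome in each block $j$. For $w\in[1,2]^N$ and $p_w=w/\|w\|_1$, let
$$e_j^+=\max_iw_{ji}-w_{j,z_j^+},\qquad e_j^-=w_{j,z_j^-}-\min_iw_{ji}.$$
Then
$$\Delta_L(z,p_w)\ge\frac1{4N}\sum_j(e_j^++e_j^-).\tag{10}$$

**Smooth surrogates.** Take $\tau=1/(2000K)$ in Lemma 13, and let $z$ be any function of $u$. Define
$$X_+=\sum_y\mathbb E[s_+(w_y)(2-v_y)],\qquad X_-=\sum_y\mathbb E[s_-(w_y)(v_y-1)].$$
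By (9), the sum in Lemma 13 equals $N\pi_0-X_+-X_-$. Hence $X_++X_-\ge N-2d\ge N/2$. Suppose that $X_+\ge N/4$. The other case is identical after reflecting $[1,2]$ and using $z_j^-$. The Cauchy–Schwarz inequality, (9) and $0\le2-v_y\le1$ give
$$T:=\sum_y\mathbb E\big[1_{w_y>2-\tau}\,(2-v_y)\big]\ge\frac{N\tau}{96}>5\cdot10^{-6}J.\tag{11}$$

We bound the contribution of block $j$ to $T$ in three parts.

1. The named index $z_j^+$ is a function of $u$. It therefore contributes at most
$$\mathbb E[2-v_{j,z_j^+}]=\mathbb E[2-w_{j,z_j^+}]=\mathbb E[2-\max_iw_{ji}]+\mathbb Ee_j^+\le\tau+1/K+\mathbb Ee_j^+.$$
The last step uses $\Pr(2-w_{ji}\le\tau+x)\ge x$ for $x\in[0,1]$.

2. Call $i$ *crowded* if $w_{ji}>2-\tau$ and some other weight in the block exceeds $2-2\tau$. The expected number of crowded indices is at most $2\pi_0^2K^2\tau^2\le5K^2\tau^2$.

3. At most one uncrowded index has weight above $2-\tau$. If it exists and is not the named index, then $e_j^+\ge\tau$. It thus contributes at most $\mathbb Ee_j^+/\tau$.

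Since $\tau+1/K+5K^2\tau^2<3\cdot10^{-6}$, we obtain
$$T\le3\cdot10^{-6}J+\frac2\tau\sum_j\mathbb Ee_j^+.$$
Together with (10) and (11), this yields
$$\mathbb E\,\Delta_L(z,p_w)\ge\frac{10^{-6}\tau}{4K}\ge\frac{10^{-10}}{K^2}.\tag{12}$$

**General surrogates.** Fix any convex surrogate $\psi$ with $d$ scores and any decoder $D$. Let $f_y^\lambda$ be $\lambda\|\cdot\|^2$ plus the convolution of $\psi(\cdot,y)$ with a smooth symmetric probability density supported in the ball of radius $\lambda$. These functions are smooth and strongly convex. They converge pointwise to $\psi(\cdot,y)$ as $\lambda\to0$, and $f^\lambda_y\ge\psi(\cdot,y)+\lambda\|\cdot\|^2$ by Jensen's inequality.

Let $u_\lambda$ be the minimizer in Lemma 13, with $a=\lambda\xi$ for a standard Gaussian vector $\xi$. We have $\sum_yw_y\ge1$ and $\|u\|^2-\langle\xi,u\rangle\ge-\|\xi\|^2/4$. Hence, for every $u$,
$$\sum_yw_y\psi(u_\lambda,y)\le\sum_yw_yf_y^\lambda(u)-\lambda\langle\xi,u\rangle+\lambda\|\xi\|^2/4 .$$
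Lemma 9 therefore applies along $\lambda=1/n$, for every $(w,\xi)$. The reverse Fatou lemma and (12) give
$$\mathbb E_w\,\mathsf b(p_w)\ge10^{-10}/K^2.$$

The law of $w$ does not depend on the surrogate or the decoder. For a random surrogate, we may thus average this inequality over the seed. Its bias is at least $10^{-10}/K^2\ge c/(k\log(2k))^2$. ∎
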